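# Principal Component Analysis from Ranks at the Oracle Rate, without the Gaussian Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis (PCA) when each of $d$ variables is recorded through its own unknown increasing transformation. Existing rates for this problem require a Gaussian or elliptical latent distribution, or a known noise law. We remove these requirements. The latent $n\times d$ matrix is an arbitrary bounded matrix of rank $r$ plus noise, and each column has its own unknown noise density, which need not be smooth or symmetric. We propose Recombination Component Analysis (RECA), which uses only the column-wise ranks and runs in polynomial time for every $r$. With independent noise, it recovers the signal, up to the location and scale of each column, with squared Frobenius error $O(r(n+d)+d\log^4n)$. An oracle that knows all transformations and noise laws cannot improve on the order $r(n+d)$. The theory also covers noise that is dependent across variables, sparse loadings, and the eigenvectors of the latent correlation matrix.

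## 1 Introduction

This paper proposes a rank-based PCA for the model

$$\mathbf X_{ij}=g_j(\mathbf Z_{ij}),\qquad \mathbf Z=\mathbf M+\mathbf E\in\mathbb R^{n\times d},\qquad \operatorname{rank}(\mathbf M)\le r. \tag{1.1}$$

Only $\mathbf X$ is observed. The strictly increasing functions $g_j$ are unknown, and so is the noise distribution in each column.

Han and Liu (2014a) regard the $g_j$ as contamination and ask for the principal components of the uncontaminated data. Their Copula Component Analysis (COCA) assumes that the rows of $\mathbf Z$ are Gaussian. Later work sharpened the rate (Mitra and Zhang, 2014), allowed elliptical rows (Han and Liu, 2014b), and studied normal scores (Karamikabir and Arashi, 2026). Under the Gaussian assumption the latent margins are known, so each $g_j$ can be undone separately. The price is that the latent principal components are themselves Gaussian. They cannot show clusters, skewness or curves, which are often the reason for doing PCA.

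Without that assumption, the marginal distribution of a column says nothing about $g_j$. Each column carries two unknown monotone functions, and it is not evident that $\mathbf M$ is even identified. We show that these $2d$ functions cost almost nothing:

(i) Every bounded $\mathbf M$ can be estimated at the rate of PCA applied to $\mathbf Z$, plus $O(\log^4n)$ per column (Theorem 4.5). No eigengap, incoherence or distributional condition on the factors is used.

(ii) For continuously distributed factors, possibly unbounded, the whole latent matrix $\mathbf Z$ is recovered. So is the leading eigenvector of its correlation matrix (Theorem 4.6 and Corollary 4.1).

(iii) If only $s$ columns carry signal and $s^2\log(nd)\le n$, the error is $O(rn)$, so $d$ may be nearly exponential in $n$ (Theorem 4.7).

Factor analysis under unknown monotone transformations goes back to Kruskal and Shepard (1974). Our results differ from the closest theory in three respects.

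(i) *The target.* Gunasekar et al. (2016) use model (1.1), but bound the generalization error of a surrogate ranking loss rather than the error in $\mathbf M$. Ganti et al. (2015) have one Lipschitz link, with the noise added afterwards. They estimate the transformed matrix, and their bound per entry is at best of order $\sqrt{r/\min(n,d)}$.

(ii) *The noise.* Lu and Negahban (2015) and Oh et al. (2015) recover a low-rank matrix from rankings when the noise law is known. Lyu and Fu (2022) treat identification in noiseless mixtures.

(iii) *The design.* Horowitz (1996) and Chen (2002) allow an unknown transformation and an unknown noise law, with observed regressors of fixed dimension and a continuously distributed index. Our factors are unobserved, may be discrete, and may be numerous.

Section 2 gives the background. Section 3 presents the models and the algorithm. Section 4 contains the theory, and the appendices contain the longer proofs.

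## 2 Background

We first fix notation. Throughout, $n\ge3$, $L\ge1$ is a constant, and $C,c>0$ depend only on $L$. The Euclidean norm is $\|\cdot\|$. For matrices, $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the Frobenius, operator, nuclear and entrywise maximum norms. The columns of $\mathbf A$ indexed by $S$ form $\mathbf A_{*S}$.

Let $\mathbf J=\mathbf I-\mathbf 1\mathbf 1^T/n$. Let $\mathcal D(\kappa)$ be the set of diagonal matrices with diagonal entries in $[1/\kappa,\kappa]$. Functions act entrywise on vectors, and "av" is the average over the row indices. The empirical law of the entries of $x$ is $P_x$, and $W_2$ is the quadratic Wasserstein distance. Coupling gives the following fact.

**(W)** The $L^2$ norms of a Lipschitz function $f$ under two laws $P,Q$ differ by at most $\operatorname{Lip}(f)W_2(P,Q)$. So do its standard deviations.

### 2.1 Oracle PCA and PCA of Fixed Scores

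If $\mathbf Z$ were observed, its best rank $r$ approximation would estimate $\mathbf M$ with squared Frobenius error at most $8r\|\mathbf E\|_2^2$. This is our benchmark. Shifting or rescaling a column of $\mathbf Z$ can be absorbed in $g_j$. The target is therefore $\mathbf{JMD}$ for some positive diagonal $\mathbf D$. Its column space, which is the span of the principal component scores, does not depend on $\mathbf D$.

**Remark 2.1.** PCA of fixed rank scores aims at a different target. Let every column of $\mathbf M$ equal a vector $m$ with uniform entries on $[-1,1]$, and let the noise be standard Gaussian. Let $H$ be the distribution function of $\mathbf Z_{ij}$. A score function $a$ estimates $f(\mathbf Z_{ij})$, where $f=a\circ H$. The signal in this matrix is $u(m)$, where $u(x)=\mathbb Ef(x+\varepsilon)$. By completeness of the Gaussian location family, $u$ is affine on $[-1,1]$ only if $f$ is affine. This fails for Spearman's scores because $f$ is bounded, and for normal scores because $H$ is not Gaussian.

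### 2.2 Two Classes of Distributions

For $t\in[0,1]$ put $\bar t=\min(t,1-t)$. For a distribution function $F$ put $w_F=\min(F,1-F)$.

**Definition 2.1.** Let $F$ have density $p$. We write $F\in\mathcal C(L)$ if $p\ge w_F/L$ almost everywhere. We write $F\in\mathcal H(L)$ if, in addition, $p\le Lw_F\log(e/w_F)$ almost everywhere.

For suitable $L$, the class $\mathcal H(L)$ contains the Gaussian, logistic, Laplace and Gumbel laws and any finite mixture of them. It also contains every measurable density within constant factors of one of these.

If $F\in\mathcal C(L)$, then $(F^{-1})'(t)\le L/\bar t$, so $F$ is an $L$-Lipschitz image of the Laplace law. Hence $w_F$ decays at exponential rate at least $1/L$ away from the median. Also, $F$ satisfies the Poincaré inequality $\operatorname{Var}_Ff\le4L^2\,\mathbb E_Ff'^2$ (Ledoux, 2001).

If $F\in\mathcal H(L)$, then $\log\log(e/w_F)$ is $L$-Lipschitz. When $F$ also has mean zero, $w_F$ and $p$ are therefore bounded below on each $[-a,a]$, by a positive constant depending only on $a$ and $L$.

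## 3 Methods

### 3.1 Models

In (1.1) we assume, for each $j$, that the entries of $\mathbf E_{*j}$ are i.i.d. with mean zero and law $F_j\in\mathcal H(L)$, and are independent of $\mathbf M_{*j}$. Different columns of $\mathbf E$ may be dependent. A number $\beta$ is *admissible* if $\mathbb P(\|\mathbf E\|_2>\beta)\le1/n$. If all entries of $\mathbf E$ are independent, then $\beta=C(\sqrt n+\sqrt d)$ is admissible (Lemma A.3).

**Model 1 (arbitrary signal).** The matrix $\mathbf M$ is deterministic and $\|\mathbf M\|_{\max}\le L$. We set $B=L$ and $\mathcal S=\emptyset$.

**Model 2 (continuous factors).** The entries of $\mathbf M_{*j}$ are i.i.d. with mean zero and law $\nu_j$, which is in $\mathcal C(L)$ or is the point mass at zero. We set $\mathcal S=\{j:\operatorname{Var}(\nu_j)\ge1/L\}$. We take $B=C\log(nd)\ge1$ such that $\mathbb P(\|\mathbf M\|_{\max}>B)\le1/n$.

Model 2 includes the nonparanormal model of Liu et al. (2009), provided the variances left after removing the first $r$ principal components are bounded below. To see this, let $\mathbf M$ be the projection of the rows of $\mathbf Z$ on those components.

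Let $H_j$ be the average over $i$ of the distribution functions of $\mathbf Z_{ij}$. By Lemma A.1, $H_j\in\mathcal H(L_1)$ for a constant $L_1\ge L$ determined by $L$.

### 3.2 Algorithm

#### 3.2.1 Recombination

A candidate for column $j$ is a pair $\theta=(z,\mu)$, where $z\in\mathbb R^n$ is a guess for the latent column and $\mu\in\mathbb R^n$ is a guess for its signal. Put $t_k=k/(n+1)$. Let $\mathcal K_j$ be the polytope of pairs of centered vectors such that $\|\mu\|_\infty\le2B$, $z$ has the same ranks as $\mathbf X_{*j}$, and the order statistics of $z$ satisfy

$$\int_{t_k}^{t_{k+1}}\frac{dt}{L_1\bar t\log(e/\bar t)}\le z_{(k+1)}-z_{(k)}\le\int_{t_k}^{t_{k+1}}\frac{L_1\,dt}{\bar t},\qquad 1\le k<n. \tag{3.1}$$

Let $\rho=z-\mu$ be the vector of residuals. If the candidate is correct, reassigning residuals to other rows should hardly change the distribution of the column. We therefore form the $n^2$ recombined values

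$$S_{ik}=\mu_i+\rho_k$$

and compare their empirical distribution function $F_S$ with that of $z$, denoted by $F_z$.

For $y\in\mathbb R^n$, let $I_zy$ be the linear interpolation of the points $(z_i,y_i)$, constant outside their range. Define $G(\theta)\in\mathbb R^{2n}$ by

$$\langle G(\theta),(y,v)\rangle=n\int (I_zy)(x)\{F_S(x)-F_z(x)\}\,dx-\langle\rho,v\rangle,\qquad y,v\in\mathbb R^n. \tag{3.2}$$

A step along $-G(\theta)$ moves $z$ toward the quantiles of the recombined values and moves $\mu$ toward $z$.

#### 3.2.2 RECA

Let $\mathcal K=\prod_j\mathcal K_j$. Its elements are pairs $\Theta=(\mathbf V,\mathbf Y)$ of $n\times d$ matrices, on which $G$ acts column by column.

1. Input: the ranks of $\mathbf X$ and the numbers $r,\beta,L_1,B$. Set $\mathbf P=\mathbf 0$.
2. Repeat $\lceil\log_2(ndB^2)\rceil$ times:

   (a) Choose any $\Theta_1\in\mathcal K$. For $t=1,\dots,T$, take a subgradient $\mathbf N_t$ of $\mathbf Y\mapsto\|(\mathbf I-\mathbf P)\mathbf Y\|_*$ at $\mathbf Y_t$, and set
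   $$U_t=G(\Theta_t)+(\mathbf 0,\beta\mathbf N_t),\qquad\Theta_{t+1}=\operatorname{Proj}_{\mathcal K}(\Theta_t-\Gamma^{-2}U_t).$$

   (b) Set $(\widehat{\mathbf Z},\widehat{\mathbf M})=T^{-1}\sum_{t\le T}\Theta_t$. Let $\mathbf P$ project on the top $r$ left singular vectors of $\widehat{\mathbf M}$.
3. Output: $\widehat{\mathbf Z}$, $\widehat{\mathbf M}$ and $\widehat{\mathbf P}=\mathbf P$.

Here $T=\lceil\Gamma^4\rceil$, where $\Gamma$ bounds the diameter of $\mathcal K$ and the norms of all $U_t$. Entries of points of $\mathcal K$ are $O(\log(nd))$, so we take $\Gamma=C\{n^{3/2}d^{1/2}\log(nd)+\beta\sqrt n\}$. The number of steps is polynomial in $n,d,\beta$, whatever the value of $r$. Each step needs sorting, one singular value decomposition and $d$ convex quadratic programs.

The idea of following a direction that correlates with the error, in place of a gradient, comes from the Isotron of Kalai and Sastry (2009). The penalty is a variant of the truncated nuclear norm of Hu et al. (2013). Arellano and Bonhomme (2019) match data to recombined latent variables in linear models without transformations.

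## 4 Theoretical Properties

### 4.1 Analysis of One Column

Fix $j$ and write $m=\mathbf M_{*j}$, $\varepsilon=\mathbf E_{*j}$, $F=F_j$, $H=H_j$ and $\nu=\nu_j$. Let $R_i$ be the rank of $\mathbf X_{ij}$ in its column, and define

$$z_i^\circ=H^{-1}(t_{R_i}),\qquad \rho^\circ=z^\circ-m,\qquad S^\circ_{ik}=m_i+\rho_k^\circ,\qquad\theta^\circ=(\mathbf Jz^\circ,\mathbf Jm).$$

We work on the event $\|m\|_\infty\le B$. On this event $\theta^\circ\in\mathcal K_j$, because $H\in\mathcal H(L_1)$.

In Model 1, put $W^2=\|\rho^\circ-\varepsilon\|^2+nW_2^2(P_\varepsilon,F)$. In Model 2, add $nW_2^2(P_m,\nu)+nW_2^2(P_{m+\varepsilon},H)$ to this definition. Lemma A.2 gives $\mathbb EW^2\le C\log^3n$ in both cases.

Given $\theta=(z,\mu)\in\mathcal K_j$, let $\varphi$ interpolate the points $(z_i^\circ,z_i)$ linearly, with slope one outside their range. Both $z$ and $z^\circ$ satisfy (3.1), so

$$1/\Lambda\le\varphi'\le\Lambda:=L_1^2\log(e(n+1)). \tag{4.1}$$

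Let $\Phi$ be an antiderivative of $\varphi$, and let $\Psi$ be its convex conjugate. Define

$$e(u)=\mathbf J\varphi(m+u)-\mu\in\mathbb R^n,\qquad \mathcal B=\frac1n\sum_{i,k}\{\Phi(S_{ik}^\circ)+\Psi(S_{ik})-S_{ik}^\circ S_{ik}\}.$$

Every summand of $\mathcal B$ is nonnegative by the Fenchel–Young inequality. The function $e$ measures how far $\varphi$ is from preserving the additive structure of the column. The analysis rests on an exact identity.

**Lemma 4.1.** For every $\theta\in\mathcal K_j$,
$$\langle G(\theta),\theta-\theta^\circ\rangle=\mathcal B+\sum_i\int_0^{\rho_i^\circ}e_i(u)\,du .$$

*Proof.* The arrays $z$, $S$ and $\rho$ have mean zero. Thus $G(\theta)$ is orthogonal to $(\mathbf 1,0)$ and $(0,\mathbf 1)$, and we may replace $\theta^\circ$ by $(z^\circ,m)$. Now $I_z(z-z^\circ)(x)=x-\Psi'(x)$ for all $x$, and $\operatorname{av}z_i^2-\operatorname{av}S_{ik}^2=2\operatorname{av}\mu_i\rho_i$. Integration by parts in (3.2) gives
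$$n^{-1}\langle G(\theta),\theta-\theta^\circ\rangle=\operatorname{av}\Psi(S_{ik})-\operatorname{av}\Psi(z_i)+\operatorname{av}\rho_im_i .$$
Substitute $\Psi(z_i)=z_iz_i^\circ-\Phi(z_i^\circ)$ and $\operatorname{av}S_{ik}^\circ S_{ik}=\operatorname{av}\mu_im_i+\operatorname{av}\rho_i\rho_i^\circ$. The right side becomes
$$\mathcal B/n+\operatorname{av}\Phi(m_i+\rho_i^\circ)-\operatorname{av}\Phi(m_k+\rho_i^\circ)-\operatorname{av}\mu_i\rho_i^\circ .$$
The last three terms add up to $\operatorname{av}\int_0^{\rho_i^\circ}e_i$. □

The next lemma is a quantitative form of identifiability. Put
$$\mathcal L_j(\theta,\alpha)=\|\mu-\alpha\mathbf Jm\|^2+I(j\in\mathcal S)\,\|z-\alpha\mathbf J(m+\varepsilon)\|^2 .$$

**Lemma 4.2.** For every $\theta\in\mathcal K_j$ there is a weighted average $\alpha$ of $\varphi'$ such that:

(i) in Model 1, $c\le\alpha\le C$ and $\mathcal L_j(\theta,\alpha)\le C(\mathcal B+W^2)$;

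(ii) in Model 2, $\mathcal L_j(\theta,\alpha)\le C(\Lambda\mathcal B+\Lambda^2W^2)$.

Part (i) holds for every bounded $m$, including vectors that take few values. For such vectors $\varphi$ need not be close to linear. The stochastic term in Lemma 4.1 must therefore be controlled without identifying $\varphi$, which the following lemma does.

**Lemma 4.3.** Fix $m\in[-B,B]^n$ with $B\ge1$, and let $\varepsilon_i$ be i.i.d. with law $F\in\mathcal H(L)$. There is a random variable $\Xi$ with $\mathbb E\Xi^2\le CB\log^3(nB)$ such that, simultaneously for all Lipschitz $f$ and $v(u)=\mathbf Jf(m+u)$,
$$\Big|\sum_i\int_0^{\varepsilon_i}v_i(u)\,du\Big|\le\Xi\Big\{\Big(\int\|v\|^2dF\Big)^{1/2}+\operatorname{Lip}(f)\Big\}.$$

Together, these lemmas show that $G$ behaves like the gradient of the least squares criterion of the unobserved column. Let $\kappa=C$ in Model 1 and $\kappa=C\log n$ in Model 2, with $C$ sufficiently large.

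**Lemma 4.4.** There is a random variable $\tau_j\ge0$ with the following property. On the event $\|m\|_\infty\le B$, for every $\theta\in\mathcal K_j$ there is $\alpha\in[1/\kappa,\kappa]$ with
$$\langle G(\theta),\theta-\theta^\circ\rangle\ge\kappa^{-1}\mathcal L_j(\theta,\alpha)-\langle\mu-\alpha\mathbf Jm,\varepsilon\rangle-\tau_j .$$
Moreover, $\mathbb E\tau_j\le C\log^4n$ in Model 1, and $\mathbb E\tau_j\le C\log^5(nd)$ in Model 2.

Lemmas 4.2–4.4 are proved in Sections B.1–B.3.

### 4.2 Rates of Convergence of RECA

We now state the main result.

**Theorem 4.5.** Suppose that Model 1 holds and $\beta$ is admissible. Then
$$\mathbb E\min_{\mathbf D\in\mathcal D(\kappa)}\|\widehat{\mathbf M}-\mathbf{JMD}\|_F^2+\mathbb E\|(\mathbf I-\widehat{\mathbf P})\mathbf{JM}\|_F^2\le C(r\beta^2+d\log^4n).$$
With independent noise and $\beta=C(\sqrt n+\sqrt d)$, the bound is $C\{r(n+d)+d\log^4n\}$.

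*Proof.* We sum Lemma 4.4 over the columns and show that each round of the algorithm halves the error, up to the stated bound. See Section B.4. □

If $\mathbf{JM}$ has rank $r$ and smallest nonzero singular value $\sigma_r$, then dividing the bound by $\sigma_r^2$ bounds the expected squared Frobenius sine distance between the estimated and true score spaces.

**Theorem 4.6.** Suppose that Model 2 holds and $\beta$ is admissible. Then
$$\mathbb E\min_{\mathbf D\in\mathcal D(\kappa)}\Big\{\|\widehat{\mathbf M}-\mathbf{JMD}\|_F^2+\|(\widehat{\mathbf Z}-\mathbf{JZD})_{*\mathcal S}\|_F^2\Big\}\le C(r\beta^2+d)\log^6(nd).$$

*Proof.* See Section B.4. □

Correlations do not depend on $\mathbf D$. We can therefore return to the target of COCA.

**Corollary 4.1.** In Theorem 4.6, suppose that $\mathcal S=\{1,\dots,d\}$. Let $\widehat{\mathbf R}$ and $\mathbf R$ be the Pearson correlation matrices of $\widehat{\mathbf Z}$ and of the unobserved $\mathbf Z$. Then $\delta=\|\widehat{\mathbf R}^{1/2}-\mathbf R^{1/2}\|_F$ satisfies
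$$\mathbb E\delta^2\le C(r\beta^2+d)\log^6(nd)/n .$$
If $\lambda_1>\lambda_2$ are the two largest eigenvalues of $\mathbf R$, the squared sine of the angle between the leading eigenvectors of $\widehat{\mathbf R}$ and $\mathbf R$ is at most $16\lambda_1\delta^2/(\lambda_1-\lambda_2)^2$.

*Proof.* Let $\widehat{\mathbf U}$ and $\mathbf U$ be $\widehat{\mathbf Z}$ and $\mathbf{JZ}$ with columns scaled to unit length. By (3.1), each column of $\widehat{\mathbf Z}$ has norm at least $c\sqrt n$. Hence $\|\widehat{\mathbf U}-\mathbf U\|_F^2\le C\|\widehat{\mathbf Z}-\mathbf{JZD}\|_F^2/n$. The inequality of Araki and Yamagami (1981) gives
$$\delta=\|(\widehat{\mathbf U}^T\widehat{\mathbf U})^{1/2}-(\mathbf U^T\mathbf U)^{1/2}\|_F\le\sqrt2\|\widehat{\mathbf U}-\mathbf U\|_F .$$
The Davis–Kahan theorem, in the form of Yu et al. (2015), bounds the sine by $2\delta/(\sqrt{\lambda_1}-\sqrt{\lambda_2})$. □

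For example, take independent noise, bounded $r$, $d\ge n$ and an eigengap of order $d$. The squared sine is then $O_P(\log^6(nd)/n)$.

### 4.3 Sparse Loadings

Suppose that at most $s$ columns of $\mathbf M$ are nonzero. Let $\widehat S$ be the set of columns whose Spearman correlation with some other column exceeds $t_0=C\sqrt{\log(nd)/n}$ in absolute value. We run RECA on these columns with $\beta=C(\sqrt n+\sqrt s)$ and set the other columns of $\widehat{\mathbf M}$ to zero.

**Theorem 4.7.** In Model 1 with independent noise, this estimator satisfies
$$\mathbb E\min_{\mathbf D\in\mathcal D(\kappa)}\|\widehat{\mathbf M}-\mathbf{JMD}\|_F^2\le C\big\{rn+rs\sqrt{n\log(nd)}+s\log^4n\big\}.$$
The bound is $O(rn)$ when $s^2\log(nd)\le n$.

*Proof.* The discarded rank vectors are nearly orthogonal, so they cannot contain much low-rank signal. See Section B.5. □

### 4.4 Discussion of Optimality

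The usual lower bound for matrix denoising survives the freedom to rescale columns.

**Theorem 4.8.** Let $1\le r\le\min(n/2,d)$, and let $\mathbf E$ have i.i.d. standard Gaussian entries. For every $\kappa\ge1$ and every estimator $\widetilde{\mathbf M}$ based on $\mathbf Z$,
$$\sup_{\operatorname{rank}(\mathbf M)\le r,\ \|\mathbf M\|_{\max}\le1}\mathbb E\min_{\mathbf D\in\mathcal D(\kappa)}\|\widetilde{\mathbf M}-\mathbf{JMD}\|_F^2\ge c\,\kappa^{-2}r(n+d).$$

*Proof.* Let $n'=\lfloor n/2\rfloor$, and build an $n'\times d$ matrix $\mathbf A$ as follows. If $n'\ge d$, take $r$ columns of independent uniform signs and repeat each $q=\lfloor d/r\rfloor$ times. Otherwise take $r$ rows of such signs and repeat each $q=\lfloor n'/r\rfloor$ times. Pad with zeros. Let $\mathbf M$ stack $\gamma\mathbf A$, $-\gamma\mathbf A$ and, if needed, a zero row, where $\gamma^2=1/(8q)$. Then $\mathbf{JM}=\mathbf M$.

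Flipping one sign moves $\mathbf M$ by Frobenius distance one. Any guess of that sign is therefore wrong with probability at least $\mathbb P(N(0,1)>1/2)>0.3$. Consequently, for each of the $2qr\max(n',d)$ nonzero entries, $\widetilde{\mathbf M}_{ij}\mathbf M_{ij}\le0$ with probability at least $0.3$. On that event the entry contributes at least $\gamma^2/\kappa^2$ for every $\mathbf D\in\mathcal D(\kappa)$. Summing gives the bound. □

Thus, in Model 1 with independent noise and $L$ large enough to admit the Gaussian law, RECA is minimax rate optimal whenever $d\le rn/\log^4n$ or $r\ge\log^4n$. It is always within a factor $\log^4n$ of optimal.

Two questions remain open. We do not know whether the logarithmic term is necessary. Also, our bounds include the error in the scores, so they do not give root-$n$ loadings when the number of informative variables is much smaller than $n$. In that regime COCA, under its Gaussian assumption, has the better guarantee for the loadings.

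## 5 Conclusion

A Gaussian latent distribution is not needed for PCA under unknown monotone transformations. We have shown that: (i) additivity of signal and noise identifies every bounded low-rank signal, up to column locations and scales; (ii) the unknown transformation and noise law cost a polylogarithmic amount per variable; (iii) the resulting rate is attained in polynomial time for every rank. The results are theoretical. The algorithm takes $L$, $r$ and $\beta$ as known, and neither the constants nor the number of steps has been optimized.

## A Supporting Inequalities

**Lemma A.1.** In both models, $H\in\mathcal H(L_1)$ for some $L_1$ depending only on $L$.

*Proof.* Let $a$ have law $P_m$ in Model 1 and law $\nu$ in Model 2. The density of $H$ is $h(x)=\mathbb Ep(x-a)$. The function $t\log(e/t)$ is concave and increasing on $[0,1]$, and $\mathbb Ew_F(x-a)\le w_H(x)$. Jensen's inequality gives $h\le Lw_H\log(e/w_H)$.

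For the lower bound in Model 1, we use $h(x)\ge\mathbb Ew_F(x-a)/L$. If $x$ is at distance more than $L$ from the median of $F$, the expectation equals $w_H(x)$. Otherwise it is at least $c$.

In Model 2 the case of a point mass is trivial. Otherwise let $a,a'\sim\nu$ and $b,b'\sim F$ be independent. The point $x$ separates $a+b$ from $a+b'$ with probability at most $2\mathbb Ew_F(x-a)\le2Lh(x)$. By symmetry, the same bound holds for $a+b'$ and $a'+b'$. Hence $w_H\le2H(1-H)\le4Lh$. □

**Lemma A.2.** Let $Y_1,\dots,Y_n$ be independent, with average distribution function $H\in\mathcal C(L_1)$, and let $q_k=H^{-1}(t_k)$. Then
$$\mathbb E\sum_k(Y_{(k)}-q_k)^2+n\,\mathbb EW_2^2(P_Y,H)\le C\log^3n .$$

*Proof.* Assume that the median is zero, so that $|q_k|\le C\log n$. Put $k_*=\min(k,n+1-k)$ and $\delta_k=C_1\sqrt{k_*\log n}/n$. For $k_*\ge C_2\log n$ we have $\delta_k\le\bar t_k/2$.

For these $k$, the number of observations below $H^{-1}(t_k\pm\delta_k)$ has mean $n(t_k\pm\delta_k)$ and variance at most $2k_*$. By Bernstein's inequality, $Y_{(k)}$ lies between these two quantiles with probability at least $1-2n^{-5}$. It then satisfies $(Y_{(k)}-q_k)^2\le C\log n/k_*$.

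For the other $O(\log n)$ indices, use $\max_i|Y_i|\le C\log n$, which holds with probability at least $1-n^{-4}$. The sum is thus at most $C\log^3n$ outside an event of probability $3n^{-4}$. Its second moment is at most $Cn^2$, so that event contributes $O(1)$.

Finally, $(H^{-1})'(t)\le L_1/\bar t$ gives $n\int_{(k-1)/n}^{k/n}(H^{-1}-q_k)^2\le C/k_*^2$. The bound on $W_2$ follows. □

**Lemma A.3.** If all entries of $\mathbf E$ are independent, then $\beta=C(\sqrt n+\sqrt d)$ is admissible.

*Proof.* Independent centered entries with bounded fourth moments satisfy $\mathbb E\|\mathbf E\|_2\le C(\sqrt n+\sqrt d)$ (Latała, 2005). The Poincaré inequality tensorizes and implies exponential concentration of Lipschitz functions (Ledoux, 2001). Hence $\mathbb P(\|\mathbf E\|_2>\mathbb E\|\mathbf E\|_2+t)\le Ce^{-ct}$. □

## B Main Proofs

### B.1 Proof of Lemma 4.2

*Step 1: $\mathcal B$ controls $e$.* For all $x,y$,
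$$\Phi(x)+\Psi(y)-xy=\int_{\varphi(x)}^y\{\varphi^{-1}(t)-x\}\,dt\ge\frac{(y-\varphi(x))^2}{2\Lambda}. \tag{B.1}$$
We have $S_{ik}-\varphi(S_{ik}^\circ)=e_k(\rho_k^\circ)-e_i(\rho_k^\circ)$ and $\sum_ie_i=0$. Therefore
$$\sum_ke_k(\rho_k^\circ)^2+\frac1n\sum_k\|e(\rho_k^\circ)\|^2\le2\Lambda\mathcal B. \tag{B.2}$$
Each $e_i$ is $\Lambda$-Lipschitz, and $nW_2^2(P_{\rho^\circ},F)\le2W^2$. Applying (W) to $\|e\|$ gives
$$\int\|e\|^2dF\le4\Lambda\mathcal B+4\Lambda^2W^2 . \tag{B.3}$$

In Model 1 there is a local version without $\Lambda$. On $[-2L-3,2L+3]$ we have $w_H\ge c$, and $\bar t$ varies by a factor of at most two on each $[t_k,t_{k+1}]$. So (3.1) gives $c\le\varphi'\le C$ on that interval. For $|u|\le L+2$, each $e_i(u)$ is consequently bounded by $C$ and $C$-Lipschitz.

For the terms of $\mathcal B$ with $|\rho_k^\circ|\le L+2$, the quantity $|y-\varphi(x)|$ in (B.1) is bounded, and $|\varphi^{-1}(t)-x|\ge\min(1,|t-\varphi(x)|/C)$. Thus (B.1) holds for these terms with $C$ in place of $\Lambda$.

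Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one for $|u|\le L+1$ and to zero for $|u|\ge L+2$. Then $\chi\|e\|$ is $C\sqrt n$-Lipschitz, and $\int\chi^2\|e\|^2dP_{\rho^\circ}\le C\mathcal B$. By (W) and the lower bound on $p$,
$$\eta^2:=\sum_i\eta_i^2\le C(\mathcal B+W^2),\qquad\text{where }\eta_i^2=\int_{-L}^{L+1}e_i(u)^2du. \tag{B.4}$$

*Step 2: Model 1.* Put $\tilde m=\mathbf Jm$. If $\tilde m=0$, then $e=-\mu$, and (B.4) gives the claim with $\alpha=\varphi(1)-\varphi(0)$. Suppose that $\tilde m\neq0$, and define the symmetric matrix
$$\mathbf K_{ik}=\int_0^1\Phi(m_i+m_k+t)\,dt .$$
By the definition of $e$,
$$(\mathbf{JK})_{ik}-(\mathbf{JK})_{il}=\mu_i(m_k-m_l)+\int_{m_l}^{m_k}\!\int_0^1e_i(u+t)\,dt\,du .$$
The double integral is at most $\eta_i|m_k-m_l|$ in absolute value. Averaging over $l$ yields
$$\mathbf{JKJ}=\mu\tilde m^T+\mathbf Q,\qquad\|\mathbf Q\|_F\le\sqrt2\,\eta\|\tilde m\|. \tag{B.5}$$

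The left side is symmetric, so $\mu\tilde m^T-\tilde m\mu^T=\mathbf Q^T-\mathbf Q$. Let $\mu^\perp$ be the part of $\mu$ orthogonal to $\tilde m$. The Frobenius norm of $\mu\tilde m^T-\tilde m\mu^T$ is $\sqrt2\|\mu^\perp\|\|\tilde m\|$. Hence $\|\mu^\perp\|\le2\eta$.

For the parallel part, let $A,A'$ be independent with density $x\mapsto\|\tilde m\|^{-2}\sum_i\tilde m_iI(m_i>x)$. This is the zero-bias density of Goldstein and Reinert (1997), and it is supported in $[-L,L]$. It satisfies $\sum_i\tilde m_if(m_i)=\|\tilde m\|^2\,\mathbb Ef'(A)$ for absolutely continuous $f$. Using this twice gives
$$\tilde m^T\mathbf K\tilde m=\alpha\|\tilde m\|^4,\qquad\alpha=\mathbb E\int_0^1\varphi'(A+A'+t)\,dt\in[c,C].$$
By (B.5), $|\langle\mu,\tilde m\rangle-\alpha\|\tilde m\|^2|\le\sqrt2\eta\|\tilde m\|$. Altogether $\|\mu-\alpha\tilde m\|^2\le6\eta^2$, which proves (i).

*Step 3: the signal in Model 2.* This step and the next adapt the projection inequality of Johnson and Barron (2004), with a smooth kernel in place of their score function. Put $\zeta^2=\Lambda\mathcal B+\Lambda^2W^2$.

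Fix a smooth probability density $k$ supported in $[-1,1]$, and let $\psi(x)=\int\varphi(x+u)k(u)\,du$. Both $\psi$ and $\psi'$ are $C\Lambda$-Lipschitz, and
$$\mathbf J\psi(m)-\mu=\int e\,k,\qquad\mathbf J\psi'(m)=-\int e\,k'.$$
By (B.3), both vectors have norm at most $C\zeta$. Fact (W) gives $n\operatorname{Var}_\nu\psi'\le C\zeta^2$.

Let $\alpha=\mathbb E_\nu\psi'$. The Poincaré inequality gives $n\operatorname{Var}_\nu(\psi(x)-\alpha x)\le C\zeta^2$. Applying (W) again, we get $\|\mu-\alpha\mathbf Jm\|\le C\zeta$.

*Step 4: the latent column in Model 2.* Let $j\in\mathcal S$ and $\varphi_0(x)=\varphi(x)-\alpha x$, which is $\Lambda$-Lipschitz. Put $V(u)=\operatorname{Var}_\nu\varphi_0(\cdot+u)$. Since $\mathbf J\varphi_0(m+u)=e(u)+\mu-\alpha\mathbf Jm$, Step 3, (B.3) and (W) give $n\int V\,dF\le C\zeta^2$.

The law $\nu$ has variance at least $1/L$ and a bounded fourth moment. By the Paley–Zygmund inequality, $w_\nu\ge c$ on an interval of length $c$ adjacent to the median. The density of $\nu$ is bounded below there. Let $k_1$ be a smooth probability density supported in that interval, with $|k_1|+|k_1'|\le C$, and put $b(u)=\int\varphi_0(x+u)k_1(x)\,dx$. The Cauchy–Schwarz inequality gives
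$$\mathbb E_\nu\{\varphi_0(\cdot+u)-b(u)\}^2+b'(u)^2\le CV(u).$$
Integrate with respect to $F$, and apply the Poincaré inequality for $F$ to $b$. This gives $n\operatorname{Var}_H\varphi_0\le C\zeta^2$. By (W), $\|\mathbf J\varphi_0(m+\varepsilon)\|\le C\zeta$.

Finally, $z=\mathbf J\varphi(z^\circ)$ is within $\Lambda W$ of $\mathbf J\varphi(m+\varepsilon)$. Hence $\|z-\alpha\mathbf J(m+\varepsilon)\|\le C\zeta$. □

### B.2 Proof of Lemma 4.3

The idea is that, after localization in $u$, the Fourier transform of $v$ at each frequency is close to a subspace of small dimension that does not depend on $f$.

By homogeneity assume that $\operatorname{Lip}(f)=1$, so that $|v_i|\le2B$. Put $N=nB$, $\ell=\log N$, $w=w_F$ and $\xi_i(u)=I(\varepsilon_i>u)-\mathbb P(\varepsilon_i>u)$. Then $\mathbb E\xi_i(u)^2\le w(u)$. Since $\sum_iv_i=0$,
$$\sum_i\int_0^{\varepsilon_i}v_i=\int\langle\xi(u),v(u)\rangle\,du .$$

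*Localization.* The interval $\mathcal I=\{w\ge N^{-2}\}$ has length at most $C\ell$. Cover it by at most $C\ell^2$ disjoint intervals $I$ of length $h=1/\ell$, each meeting $\mathcal I$. The integral outside their union is at most $\Xi_0=2B\sum_i\int_{\mathcal I^c}|\xi_i|$. By Minkowski's inequality,
$$(\mathbb E\Xi_0^2)^{1/2}\le2N\int_{\mathcal I^c}\sqrt w\le C .$$
Write $aI$ for the concentric dilation of $I$ by the factor $a$. Since $\log\log(e/w)$ is $L$-Lipschitz, $w$ is within constant factors of a number $w_I$ throughout $5I$.

*Approximation.* Fix $I$, and let $K=\lceil2\log_2N\rceil$. Let $\chi$ be the convolution of the indicator of $2I$ with $K$ centered uniform densities of width $h/K$. Then $0\le\chi\le1$, $\chi=1$ on $I$, $\chi=0$ outside $3I$, and $\|\chi^{(K)}\|_\infty\le(2K/h)^K$.

Partition $[-B,B]$ into at most $CB/h$ cells of length at most $h/(4e)$. Let $c_i$ be the left endpoint of the cell containing $m_i$. Taylor's formula gives
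$$\Big|\chi(u)-\sum_{k<K}\frac{(c_i-m_i)^k}{k!}\chi^{(k)}(u+m_i-c_i)\Big|\le2^{-K}\,\mathbf 1_{5I}(u).$$
Subtracting a constant from $f$ does not change $v$, so we may assume that $|f(m_i+u)|\le CB$ for $u\in5I$. Put $f_{c,k}(y)=f(y)\chi^{(k)}(y-c)/k!$ and
$$y^I_i(u)=\sum_{k<K}(c_i-m_i)^kf_{c_i,k}(u+m_i)-\chi(u)\operatorname{av}_lf(m_l+u).$$
Then $|\chi v_i-y_i^I|\le CBN^{-2}\mathbf 1_{5I}$. The intervals $5I$ have bounded overlap, and $w\le Lp$. It follows that
$$\sum_I\Big|\int_I\langle\xi,v-y^I\rangle\Big|\le C,\qquad\sum_Iw_I\int\|y^I\|^2\le C\int\|v\|^2dF+C. \tag{B.6}$$

*Counting dimensions.* At frequency $\omega$, the Fourier transform of $y^I$ lies in the span of $\mathbf 1$ and the vectors
$$\big(I(c_i=c)\,(c-m_i)^ke^{\sqrt{-1}\,\omega m_i}\big)_{i\le n},$$
where $c$ ranges over the left endpoints of the cells and $k<K$. This space does not depend on $f$ and has dimension at most $CB\ell^2$. Let $\Pi_\omega$ be the orthogonal projection on it, and define
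$$\Xi_I^2=\frac1{2\pi}\int\|\Pi_\omega\widehat{\xi\mathbf 1_I}(\omega)\|^2d\omega .$$
By Plancherel's theorem, $|\int_I\langle\xi,y^I\rangle|\le\Xi_I(\int\|y^I\|^2)^{1/2}$.

The coordinates of $\widehat{\xi\mathbf 1_I}(\omega)$ are i.i.d. and centered. Hence
$$\mathbb E\Xi_I^2=\frac1{2\pi}\int\operatorname{Tr}(\Pi_\omega)\,\mathbb E|\widehat{\xi_1\mathbf 1_I}(\omega)|^2d\omega\le CB\ell^2\int_Iw\le CB\ell\,w_I .$$
Thus $\mathbb E\sum_I\Xi_I^2/w_I\le CB\ell^3$. By (B.6) and the Cauchy–Schwarz inequality, the lemma holds with $\Xi=C\{1+\Xi_0+(\sum_I\Xi_I^2/w_I)^{1/2}\}$. □

### B.3 Proof of Lemma 4.4

Take $\alpha$ from Lemma 4.2, and put $\Delta=\mu-\alpha\mathbf Jm$. The function $f(x)=\varphi(x)-\alpha x$ is $\Lambda$-Lipschitz, and $v(u)=\mathbf Jf(m+u)$ equals $e(u)+\Delta$. Therefore
$$\sum_i\int_0^{\rho_i^\circ}e_i=-\langle\Delta,\varepsilon\rangle+\sum_i\int_0^{\varepsilon_i}v_i+\sum_i\int_{\varepsilon_i}^{\rho_i^\circ}e_i .$$
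By (B.2) and the Lipschitz property of $e_i$, the last sum is at most $W\sqrt{2\Lambda\mathcal B}+\Lambda W^2$ in absolute value.

For the middle sum, apply Lemma 4.3 conditionally on $m$, and set $\Xi=0$ if $\|m\|_\infty>B$. By (B.3) and Lemma 4.2, this sum is at most $C\Xi(\sqrt{\Lambda\mathcal B}+\Lambda W+\Lambda)$ in absolute value. Lemma 4.1 and Young's inequality now give
$$\langle G(\theta),\theta-\theta^\circ\rangle\ge\mathcal B/2-\langle\Delta,\varepsilon\rangle-C\Lambda(\Xi^2+W^2+1).$$
In both models, Lemma 4.2 gives $\mathcal B/2\ge\kappa^{-1}\mathcal L_j(\theta,\alpha)-\Lambda W^2$. We take $\tau_j=C\Lambda(\Xi^2+W^2+1)$, which does not depend on $\theta$. Lemmas 4.3 and A.2 bound its expectation. □

### B.4 Proof of Theorems 4.5 and 4.6

We first argue deterministically on the event $\{\|\mathbf E\|_2\le\beta,\ \|\mathbf M\|_{\max}\le B\}$. Let $\Theta^\circ\in\mathcal K$ collect the points $\theta^\circ$ of all columns, and put $\tau=\sum_j\tau_j$. Let $\mathcal L(\Theta,\mathbf D)=\sum_j\mathcal L_j(\theta_j,\mathbf D_{jj})$. This is the loss of the estimated matrices in both theorems, and it is jointly convex in $(\Theta,\mathbf D)$.

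Consider one round, and put $\mathbf P^\perp=\mathbf I-\mathbf P$ and $a=\|\mathbf P^\perp\mathbf{JM}\|_F$. Projection on $\mathcal K$ is nonexpansive, so
$$\|\Theta_{t+1}-\Theta^\circ\|^2\le\|\Theta_t-\Theta^\circ\|^2-2\Gamma^{-2}\langle U_t,\Theta_t-\Theta^\circ\rangle+\Gamma^{-2}.$$
Summing over $t$, as in Zinkevich (2003), gives
$$T^{-1}\sum_{t\le T}\langle U_t,\Theta_t-\Theta^\circ\rangle\le1. \tag{B.7}$$

Lemma 4.4 supplies a matrix $\mathbf D_t\in\mathcal D(\kappa)$ for each $t$. Put $\mathcal L^{(t)}=\mathcal L(\Theta_t,\mathbf D_t)$ and $\boldsymbol\Delta_t=\mathbf Y_t-\mathbf{JMD}_t$. Since $\mathbf P$ and $\mathbf M$ have rank at most $r$,
$$\langle\boldsymbol\Delta_t,\mathbf E\rangle\le\beta\|\boldsymbol\Delta_t\|_*\le\beta\big\{\sqrt{r\mathcal L^{(t)}}+\|\mathbf P^\perp\mathbf Y_t\|_*+\kappa\sqrt r\,a\big\}.$$
The subgradient inequality gives $\langle\mathbf N_t,\mathbf Y_t-\mathbf{JM}\rangle\ge\|\mathbf P^\perp\mathbf Y_t\|_*-\sqrt r\,a$. Combining these bounds with Lemma 4.4, we obtain
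$$\langle U_t,\Theta_t-\Theta^\circ\rangle\ge\frac{\mathcal L^{(t)}}{2\kappa}-\frac{\kappa r\beta^2}2-2\kappa\beta\sqrt r\,a-\tau .$$

Let $\overline{\mathbf D}\in\mathcal D(\kappa)$ be the average of the $\mathbf D_t$, and let $x$ be the loss of $(\widehat{\mathbf Z},\widehat{\mathbf M})$ at $\overline{\mathbf D}$. By (B.7) and convexity,
$$x\le\kappa^2r\beta^2+4\kappa^2\beta\sqrt r\,a+2\kappa(\tau+1). \tag{B.8}$$
By the Eckart–Young theorem, the updated projection $\mathbf P'$ satisfies $\|(\mathbf I-\mathbf P')\widehat{\mathbf M}\|_F\le\sqrt x$. Hence
$$\|(\mathbf I-\mathbf P')\mathbf{JM}\|_F\le\kappa\|(\mathbf I-\mathbf P')\mathbf{JM}\overline{\mathbf D}\|_F\le2\kappa\sqrt x. \tag{B.9}$$

Let $x_k$ be the value of $x$ in round $k$, and put $x_0=ndB^2$. In every round $k\ge1$ we have $a\le2\kappa\sqrt{x_{k-1}}$. So (B.8) gives
$$x_k\le x_{k-1}/2+33\kappa^6r\beta^2+2\kappa(\tau+1).$$
After the last round,
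$$x\le1+66\kappa^6r\beta^2+4\kappa(\tau+1). \tag{B.10}$$
Taking expectations, and using (B.9) for $\widehat{\mathbf P}$, gives the stated bounds on our event.

The complementary event has probability at most $2/n$. On it we take $\mathbf D=\mathbf I$. In Model 1 the losses are at most $Cnd$, so the event contributes at most $Cd$. In Model 2 the entries of the estimators are $O(\log(nd))$, and those of $\mathbf M$ and $\mathbf Z$ have exponential tails. The event therefore contributes at most $Cd\log^2(nd)$. □

### B.5 Proof of Theorem 4.7

Let $S$ be the set of nonzero columns of $\mathbf{JM}$. For $j\notin S$, the ranks of column $j$ form a uniform permutation, independent of the other columns. Conditionally on those columns, its Spearman correlation with any one of them has mean zero. The correlation changes by at most $C/n$ when one entry of $\mathbf E_{*j}$ changes. McDiarmid's inequality and a union bound give $\mathbb P(\widehat S\not\subset S)\le1/(nd)$. This event contributes $O(1)$ to the risk.

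Suppose that $\widehat S\subset S$. The event $\|\mathbf E_{*S}\|_2>\beta$ has probability at most $1/n$ and contributes at most $Cs$. Outside it, the deterministic bound (B.10) applies to the selected columns, with $\tau\le\sum_{j\in S}\tau_j$. These columns contribute at most $C\{r(n+s)+s\log^4n\}$.

It remains to bound $b=\|(\mathbf{JM})_{*O}\|_F$, where $O=S\setminus\widehat S$. Let $\mathbf A$ be the matrix of centered ranks divided by $n$. Its columns have a common squared norm at most $n$, so Gershgorin's theorem gives $\|\mathbf A_{*O}\|_2^2\le n(1+st_0)$.

For $j\in S$ and $m=\mathbf M_{*j}$, put
$$T_j=\langle\mathbf A_{*j},\mathbf Jm\rangle=\frac1{2n}\sum_{i<k}(m_i-m_k)\operatorname{sign}(\mathbf Z_{ij}-\mathbf Z_{kj}).$$
Each summand has mean $|m_i-m_k|\,\mathbb P(|\varepsilon_i-\varepsilon_k|<|m_i-m_k|)\ge c(m_i-m_k)^2$. Thus $\mathbb ET_j\ge c\|\mathbf Jm\|^2$.

Changing $\varepsilon_i$ changes $T_j$ by at most $\operatorname{av}_k|m_i-m_k|$. The Efron–Stein inequality therefore gives $\operatorname{Var}T_j\le\|\mathbf Jm\|^2$. So $\Upsilon^2=\sum_{j\in S}(T_j-\mathbb ET_j)^2/\|\mathbf{JM}_{*j}\|^2$ has mean at most $s$. Finally,
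$$cb^2\le\sum_{j\in O}T_j+\Upsilon b\le\sqrt{rn(1+st_0)}\,b+\Upsilon b .$$
Hence $\mathbb Eb^2\le C(rn+rnst_0+s)$, which completes the proof. □
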